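\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{DEF}{Definition}[section]
\newenvironment{Definition}{\begin{DEF}\rm}{\end{DEF}}
\newtheorem{EX}{Example}[section]
\newenvironment{Example}{\begin{EX}\rm}{\end{EX}}
\newtheorem{REM}{Remark}[section]
\newenvironment{Remark}{\begin{REM}\rm}{\end{REM}}

\begin{document}

\begin{frontmatter}

\title{A fixed point result for lower semicontinuous maps with weakly compact values}
\author{Claude}
\date{Autonomous unpublished manuscript}

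\begin{abstract}
Quasivariational inequalities with a merely lower semicontinuous constraint map are usually solved by means of continuous selections, which may not exist when the range is not metrizable.
We show that a condition on the single values can replace every condition on the range.
A self-map of a nonempty weak$^*$ compact convex subset of a dual Banach space, with nonempty weak$^*$ closed convex values, has a fixed point if at each point it is either weak$^*$ upper semicontinuous, or weak$^*$ lower semicontinuous with a weakly compact value.
A version of this result holds in every Hausdorff locally convex space.
Conversely, a bounded closed convex set $V$ must be weakly compact if fixed points exist for all the weak$^*$ lower semicontinuous self-maps whose values are closures of bounded linear images of convex subsets of $V$.
Without weak compactness, the result fails for metrizable values and it fails in the dual of an Asplund space.
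We apply it to generalized games and quasivariational inequalities whose constraint map, in addition, has a closed set of fixed points and is lower semicontinuous there.
\end{abstract}

\begin{keyword}
Lower semicontinuity \sep Fixed point \sep Weak compactness \sep Quasivariational inequality \sep Generalized game
\end{keyword}

\end{frontmatter}

\section{Introduction}

Existence results for generalized quasivariational inequalities pay for a general space with a strong assumption on the constraint map, or vice versa.
Tan's theorem \cite{Ta85} holds in locally convex spaces, but the constraint map has to be both closed and lower semicontinuous.
Castellani and Giuli \cite{CaGi23} replaced the closedness of the map with the closedness of the set of its fixed points, continuing the work in \cite{Cu95,CaGiPa18,CaGi20}, but the range has to lie in a norm compact subset of a Banach space.
The reason is that their proof goes through a selection theorem of Michael's type \cite{Mi56}.
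The metrizability of the range is, in a precise sense, necessary for such theorems \cite{Ma78}, and the selection theorems with nonmetrizable range \cite{CoLi66,Ma87} restrict the domain instead.
For a self-map of a nonmetrizable set this is of no help.

The main purpose of this paper is to obtain fixed points without selections.
Theorem \ref{th:main} holds on an arbitrary compact convex set and its assumptions are pointwise: at each point the map is either upper semicontinuous, or lower semicontinuous with a value which, up to a translation, is weakly compact in a fixed auxiliary normed space.
The proof combines a transfinite exhaustion with a Baire category argument.
Next, we prove that weak compactness is characterized by this fixed point property (Theorem \ref{th:converse}) and that some assumption on the values is needed even in the dual of an Asplund space (Theorem \ref{th:asplund}).
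Lastly, we deduce existence results for generalized games (Theorem \ref{th:game}) and generalized quasivariational inequalities (Theorem \ref{th:GQVI}).
The latter contains Tan's theorem and, for closed domain and closed values, the theorem of Castellani and Giuli.

We close this introduction by fixing the notation.
Throughout the paper $X$ is a real Hausdorff locally convex space, $X^*$ is its topological dual and $\langle\cdot,\cdot\rangle$ is the duality pairing.
The closure and the convex hull of a set $A$ are $\cl A$ and $\co A$, and $t_+=\max\{t,0\}$.
We write $\N=\{1,2,\dots\}$.

Let $C\subseteq X$.
A set-valued map $K:C\rightrightarrows C$ is lower semicontinuous at $x$ if every open set which meets $K(x)$ meets $K(x')$ for all $x'\in C$ near $x$.
It is upper semicontinuous at $x$ if every open set which contains $K(x)$ contains $K(x')$ for all $x'\in C$ near $x$.
We set $\fix K=\{x\in C:x\in K(x)\}$ and we call $S$ a submap of $K$ if $S(x)\subseteq K(x)$ for all $x$.
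Two consequences of the continuity of the vector operations will be used without mention.
\begin{itemize}
\item If $K$ is lower semicontinuous at $x$, the set $\Omega\subseteq X$ is open and $K(x)$ meets $x+\Omega$, then $K(x')$ meets $x'+\Omega$ for all $x'$ near $x$.
\item Let $K$ have convex values and $K(x)=\cl\co Q$. Then $K$ is lower semicontinuous at $x$ provided that each neighbourhood of each point of $Q$ meets $K(x')$ for all $x'$ near $x$.
\end{itemize}
The fixed point theorem which can be obtained from selections reads as follows.
We quote it only for comparison.
\begin{Theorem}[see Theorem 1 in \cite{Wu97}]\label{th:wu}
Let $C\subseteq X$ be nonempty and convex and $K:C\rightrightarrows C$ be lower semicontinuous with nonempty closed convex values.
If $K(C)$ is contained in a compact metrizable subset of $C$, then $\fix K\ne\emptyset$.
\end{Theorem}

\section{The result}

From now on $C$ is a nonempty compact convex subset of $X$, and $Y$ is a linear subspace of $X$ endowed with a norm $\|\cdot\|$ for which the inclusion of $Y$ in $X$ is continuous.
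The model case is a dual Banach space, which is $X$ with its weak$^*$ topology and $Y$ with its norm.
\begin{Definition}
A subset of $X$ is $Y$-small if it is contained in $a+W$, for some $a\in X$ and some weakly compact subset $W$ of the normed space $Y$.
\end{Definition}
Such a set $a+W$ is weakly compact, and hence closed, in $X$.
We shall look for fixed points among the points near which the map cannot be separated from the identity by a single functional.
\begin{Definition}
The map $S:C\rightrightarrows C$ is separated at $x\in C$ if there are $x^*\in X^*$ and a neighbourhood $U$ of $x$ in $C$ such that
$$
\langle x^*,y-x'\rangle>0,\qquad\forall x'\in U,\ y\in S(x').
$$
The set of the points where $S$ is not separated is denoted by $\crit S$.
\end{Definition}
The set $\crit S$ is compact, and $\crit R\subseteq\crit S$ for every submap $R$ of $S$.
Moreover,
\begin{equation}\label{eq:usc}
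S\mbox{ upper semicontinuous at }x\mbox{ and }x\notin\cl\co S(x)\quad\Longrightarrow\quad x\notin\crit S.
\end{equation}
Indeed, there is $x^*$ such that $\langle x^*,y-x\rangle>1$ on $S(x)$.
For $x'$ near $x$ the same inequality holds on $S(x')$, and $\langle x^*,x'-x\rangle<1$.

The first lemma is a classical argument of Browder \cite{Br68}.
\begin{Lemma}\label{lem:browder}
If $S:C\rightrightarrows C$ has nonempty values, then $\crit S\ne\emptyset$.
\end{Lemma}
{\bf Proof.}
Otherwise, $C$ is covered by finitely many open sets $U_j$ on each of which $S$ is separated by a functional $x_j^*$.
Take a subordinate partition of unity $\{\lambda_j\}$ and define the continuous function
$$
p(x,y)=\sum_j\lambda_j(x)\langle x^*_j,y-x\rangle.
$$
Since $p(x,y)>0$ for $y\in S(x)$, there are $y_1,\dots,y_n\in C$ such that the open sets $\{x\in C:p(x,y_k)>0\}$ cover $C$.
Let $\{\beta_k\}$ be a partition of unity subordinate to them.
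The Brouwer theorem gives $x\in\co\{y_1,\dots,y_n\}$ with $x=\sum_k\beta_k(x)y_k$.
Then $0=p(x,x)=\sum_k\beta_k(x)p(x,y_k)>0$, a contradiction.
\hfill$\Box$

The next lemma takes the place of the selection theorem.
It finds a compact set on which each single functional separates only a negligible set of points from their images.
\begin{Lemma}\label{lem:kernel}
Let $S:C\rightrightarrows C$ have nonempty values and be lower semicontinuous at every point of $\crit S$.
Then there exists a nonempty compact set $D\subseteq\crit S$ such that, for each $x^*\in X^*$, the set
$$
H(x^*)=\{x\in\crit S:\langle x^*,y-x\rangle\ge1,\ \forall y\in S(x)\}
$$
meets $D$ in a nowhere dense subset of $D$.
\end{Lemma}
{\bf Proof.}
The sets $H(x^*)$ are closed by lower semicontinuity.
We define a decreasing transfinite sequence of compact sets, starting from $D_0=\crit S$ and taking intersections at limit ordinals.
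If there is $x^*_\alpha\in X^*$ such that $H(x^*_\alpha)\cap D_\alpha$ has nonempty interior in $D_\alpha$, we obtain $D_{\alpha+1}$ by removing this interior from $D_\alpha$.
Otherwise we stop.
The process stops at some set $D$, and we only have to prove that $D\ne\emptyset$.

Suppose that $D=\emptyset$.
Let $\mathcal S$ be the family of the submaps of $S$ which have nonempty values and are lower semicontinuous at every point of $D_0$.
It contains $S$.
For $R\in\mathcal S$, the compact set $\crit R\subseteq D_0$ is nonempty by Lemma \ref{lem:browder}.
Hence the first ordinal $\beta$ with $\crit R\cap D_\beta=\emptyset$ is neither zero nor a limit, and we write it as $\alpha(R)+1$.
Choose $R\in\mathcal S$ for which $\alpha=\alpha(R)$ is minimal.
The compact set $Q=\crit R\cap D_\alpha$ satisfies
$$
Q\subseteq D_\alpha\setminus D_{\alpha+1}\subseteq H(x^*_\alpha).
$$
Therefore $R^+(x)=\{y\in R(x):\langle x^*_\alpha,y-x\rangle>0\}$ is nonempty for each $x\in Q$.
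Since $R$ is lower semicontinuous at the points of $Q$, the map $R^+$ has nonempty values on a closed neighbourhood $N$ of $Q$ in $C$.
Define
$$
R'(x)=\left\{\begin{array}{ll}
R^+(x) & \mbox{if } x\in N\\
R(x) & \mbox{if } x\notin N.
\end{array}\right.
$$
We check that $R'$ is lower semicontinuous at each $x\in D_0$.
If $x\notin N$, then $R'=R$ near $x$.
If $x\in N$, then $R'(x)=R^+(x)$, the map $R^+$ is lower semicontinuous at $x$, and $R^+$ is a submap of $R'$.
Thus $R'\in\mathcal S$.

Now $R'$ is separated at every point of $Q$, so that $\crit R'\subseteq\crit R\setminus Q$.
It follows that $\crit R'\cap D_\alpha=\emptyset$, against the minimality of $\alpha$.
\hfill$\Box$

Weak compactness enters in the third lemma.
Its proof produces a value which violates the double limit criterion of Grothendieck \cite{Gr52}.
The use of nested open sets for this purpose is in the spirit of Namioka's theorem on joint continuity \cite{Na74}.
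\begin{Lemma}\label{lem:small}
Let $S:C\rightrightarrows C$ have nonempty convex values.
Assume that, for each $x\in\crit S$, the map $S$ is lower semicontinuous at $x$ and $S(x)$ is $Y$-small.
Then there exists $x\in\crit S$ such that $x\in\cl S(x)$.
\end{Lemma}
{\bf Proof.}
Let $D$ be given by Lemma \ref{lem:kernel}.
For each open set $\Omega\subseteq X$, the set
$$
D(\Omega)=\{x\in D:S(x)\cap(x+\Omega)\ne\emptyset\}
$$
is open in $D$.

As a first step, we show that $D(\Omega)$ is dense in $D$ when
$$
\Omega=\{v\in X:|\langle x^*_j,v\rangle|<c,\ j=1,\dots,n\}
$$
with $c>0$ and $x^*_j\in X^*$.
If $x\in D\setminus D(\Omega)$, the image of $S(x)-x$ under $(x^*_1,\dots,x^*_n)$ is a bounded convex subset of $\R^n$ whose closure does not contain the origin.
By strict separation, $x\in H(\sum_jq_jx^*_j)$ for some rational numbers $q_j$.
Hence $D\setminus D(\Omega)$ is covered by countably many nowhere dense sets, and the Baire theorem applies.

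Now suppose that $x\notin\cl S(x)$ for all $x\in D$.
Every element of $X^*$ has a positive multiple in
$$
B^\circ=\{x^*\in X^*:|\langle x^*,v\rangle|\le\|v\|,\ \forall v\in Y\}.
$$
Consequently $D$ is the union, for $c=1,1/2,1/3,\dots$, of the sets
$$
M_c=\{x\in D:\exists x^*\in B^\circ\mbox{ such that }\langle x^*,y-x\rangle>2c,\ \forall y\in S(x)\}.
$$
By the Baire theorem we can fix $c$ and a nonempty open subset $U_0$ of $D$ with $U_0\subseteq\cl M_c$.

The second step is the construction of functionals $x^*_n\in B^\circ$ and nonempty open subsets $U_n$ of $D$ such that
\begin{equation}\label{eq:nested}
\cl U_n\subseteq U_{n-1}\cap D(\Omega_{1,n})\cap\dots\cap D(\Omega_{n,n}),
\end{equation}
where
$$
\Omega_{i,n}=\{v\in X:|\langle x^*_j,v\rangle|<c\mbox{ for }j<i,\quad\langle x^*_j,v\rangle>2c\mbox{ for }i\le j\le n\}.
$$
Assume that this has been done up to $n-1$, and let $\Omega=\{v:|\langle x^*_j,v\rangle|<c\mbox{ for }j<n\}$; for $n=1$ this is $X$.
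By the first step, the open set $U_{n-1}\cap D(\Omega)$ is nonempty, and so it contains a point $x_n\in M_c$.
Let $x^*_n\in B^\circ$ be greater than $2c$ on the whole set $S(x_n)-x_n$.
This set meets $\Omega$ and each $\Omega_{i,n-1}$ with $i<n$.
Therefore it meets each $\Omega_{i,n}$ with $i\le n$, and a small open neighbourhood $U_n$ of $x_n$ satisfies (\ref{eq:nested}).

By compactness, there is a point $x$ which belongs to all the sets $U_n$.
For fixed $i$, the compact sets $\cl S(x)\cap(x+\cl\Omega_{i,n})$ with $n\ge i$ are nonempty and decreasing.
A point $y_i$ of their intersection satisfies
\begin{equation}\label{eq:double}
|\langle x^*_j,y_i-x\rangle|\le c\quad\mbox{if }j<i,\qquad\qquad
\langle x^*_j,y_i-x\rangle\ge2c\quad\mbox{if }j\ge i.
\end{equation}
Since $S(x)$ is $Y$-small, we have $y_i=a+w_i$, where all the $w_i$ lie in a weakly compact subset of $Y$.
The numbers
$$
r_j=\langle x^*_j,a-x\rangle=\langle x^*_j,y_{j+1}-x\rangle-\langle x^*_j,w_{j+1}\rangle
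$$
form a bounded sequence.
Along a free ultrafilter on $\N$, let $r$ be the limit of $r_j$, let $w\in Y$ be the weak limit of $w_i$, and let $\varphi$ be the weak$^*$ limit of the restrictions of $x^*_j$ to $Y$, which lie in the unit ball of $Y^*$.
Passing to the limit in (\ref{eq:double}) first in $j$ and then in $i$, we get $r+\varphi(w)\ge2c$.
In the opposite order we get $r+\varphi(w)\le c$, a contradiction.
\hfill$\Box$

\begin{Theorem}\label{th:main}
Let $C\subseteq X$ be nonempty, compact and convex, and $K:C\rightrightarrows C$ have nonempty closed convex values.
Assume that each $x\in C$ satisfies at least one of the following conditions:
\begin{itemize}
\item[\rm(U)] $K$ is upper semicontinuous at $x$;
\item[\rm(L)] $K$ is lower semicontinuous at $x$ and $K(x)$ is $Y$-small.
\end{itemize}
Then $K$ has a fixed point.
\end{Theorem}
{\bf Proof.}
If $\fix K=\emptyset$, then (\ref{eq:usc}) shows that no point of $\crit K$ satisfies (U).
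Hence all of them satisfy (L), and Lemma \ref{lem:small} provides a fixed point.
\hfill$\Box$

\begin{Corollary}\label{cor:dual}
Let $C$ be a nonempty weak$^*$ compact convex subset of a dual Banach space.
Every weak$^*$ lower semicontinuous map $K:C\rightrightarrows C$ with nonempty weakly compact convex values has a fixed point.
\end{Corollary}
Here and below, weak$^*$ semicontinuity refers to the weak$^*$ topology on both domain and range.

\begin{Remark}
If (U) holds everywhere, Theorem \ref{th:main} is the Kakutani--Fan--Glicksberg theorem.
Unlike Theorem \ref{th:wu}, it asks nothing of $K(C)$, and the weakly compact sets in (L) may depend on $x$ in any way.
For instance, $C$ can be the set of the Radon probabilities on any compact space and $Y$ the space of measures with the variation norm.
By the Dunford--Pettis theorem, $K(x)$ is then $Y$-small if its elements have uniformly integrable densities with respect to a probability which depends on $x$.
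In a general space $X$ one can always take as $Y$ the linear span of $C-C$ with unit ball $C-C$, and then all the finite dimensional subsets of $C$ are $Y$-small.
\end{Remark}

We turn to the necessity of weak compactness.
Consider the compact convex set
$$
Z=\Big\{z\in[0,1]^\N:\sum_kz_k\le1\Big\}
$$
with a metric $d$ which induces the product topology.
Denote by $e_k\in Z$ the unit vectors and set
$$
G_k=\{z\in Z:z_j<2^{-j-2},\ j=1,\dots,k\},\qquad G=\bigcap_kG_k.
$$
The sets $G_k$ are open in $Z$ and decreasing, and $\sum_kz_k<1/4$ for all $z\in G$.

\begin{Example}\label{ex:simplex}
Let $\Gamma$ be the disjoint union of $\N$ and $Z$, and $C=Z\times[0,1]^Z\subseteq\ell_\infty(\Gamma)$.
This is a weak$^*$ compact convex set, on which the weak$^*$ topology is the product topology.
For $x=(z,w)\in C$ and $k\in\N$ define $u_k(x)\in[0,1]^Z$ by
$$
u_k(x)_b=\big(1-k\,d(b,z)-k(w_b-1/2)_+\big)_+,\qquad b\in Z,
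$$
and put
$$
g_k(x)=\left\{\begin{array}{ll}
(e_k,u_k(x)) & \mbox{if } z\in G_k\\
(0,0) & \mbox{if } z\notin G_k,
\end{array}\right.
\qquad\qquad K(x)=\cl\co\{g_k(x):k\in\N\}.
$$

The map $K$ is lower semicontinuous.
Indeed, $g_k$ is continuous at $x$ when $z\in G_k$, so we only have to approximate $(0,0)$ when $z\notin G$.
A neighbourhood $\Omega$ of $(0,0)$ contains all the points of $C$ which vanish on some finite set $\Gamma_0\subseteq\Gamma$.
Since $z\notin G$, for $x'=(z',w')$ near $x$ we have $z'\notin\Gamma_0\cap G$.
If $z'\notin G$, then $(0,0)\in K(x')$.
If $z'\in G$, then $z'\notin\Gamma_0$ and $g_k(x')$ vanishes on $\Gamma_0$ for large $k$.
In both cases $K(x')$ meets $\Omega$.

The map $K$ has no fixed point.
Suppose that $x=(z,w)\in K(x)$.
If $z_k\ge2^{-k-2}$ for some $k$, then the $k$-th coordinate of every $g_j(x)$ vanishes and so $z_k=0$, which is absurd.
Thus $z\in G$.
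If $w_z\le1/2$, then $u_k(x)_z=1$ for all $k$, whence $w_z=1$.
If $w_z>1/2$, there is $n$ such that $u_k(x)_z=0$ for $k>n$.
Then the inequality $w'_z\le z'_1+\dots+z'_n$ holds at each point $(z',w')=g_k(x)$, hence on $K(x)$, and it gives $w_z<1/4$.
Both cases are contradictory.

Lastly, all the values are metrizable.
If $z\notin G$, then $K(x)$ is a polytope.
If $z\in G$, then $g_k(x)$ converges to a point $g$ whose first component is zero, and $\theta\mapsto g+\sum_k\theta_k(g_k(x)-g)$ is an affine homeomorphism of $Z$ onto $K(x)$.
\end{Example}

So the metrizability of the range in Theorem \ref{th:wu} cannot be weakened to the metrizability of the values.
More importantly, the values in Example \ref{ex:simplex} can be produced from any bounded closed convex set which is not weakly compact.
\begin{Theorem}\label{th:converse}
Let $V$ be a nonempty bounded closed convex subset of a Banach space $F$.
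The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $V$ is weakly compact.
\item[\rm(b)] Let $C$ be any nonempty weak$^*$ compact convex subset of a dual Banach space $E^*$, and $K:C\rightrightarrows C$ be weak$^*$ lower semicontinuous.
If each $K(x)$ is the weak$^*$ closure of $T_x(V_x)$, for some nonempty convex set $V_x\subseteq V$ and some bounded linear operator $T_x:F\rightarrow E^*$, then $K$ has a fixed point.
\end{itemize}
In particular, $F$ is reflexive if and only if its closed unit ball satisfies {\rm(b)}.
\end{Theorem}
{\bf Proof.}
If (a) holds, then $T_x(V)$ is weakly compact and contains $K(x)$.
Hence (b) follows from Theorem \ref{th:main}.

Assume that $V$ is not weakly compact, and let $s_k\in\ell_\infty$ consist of $k$ ones followed by zeros.
Following James \cite{Ja64} and Lindenstrauss and Pe{\l}czy\'nski \cite{LiPe68}, we first find points $v_k\in V$ and a bounded linear operator $J:F\rightarrow\ell_\infty$ with $Jv_k=s_k$.

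The weak$^*$ closure of $V$ in $F^{**}$ contains a point $v^{**}$ with $\delta=\dist(v^{**},F)>0$.
The restriction of $v^{**}$ to the annihilator of a finite dimensional subspace of $F$ has norm at least $\delta$.
So we can choose alternately $h_k\in F^*$ and $v_k\in V$ such that $\|h_k\|\le2/\delta$, $v^{**}(h_k)=1$ and
$$
h_k(v_j)=0\quad\mbox{for }j<k,\qquad\qquad|h_j(v_k)-1|\le2^{-k-2}\quad\mbox{for }j\le k.
$$
The bounded operator $A:F\rightarrow\ell_\infty$ given by $Av=(h_j(v))_j$ satisfies $Av_k=s_k+\rho_k$ with $\|\rho_k\|\le2^{-k-2}$.
The operator $P$ defined on $\ell_\infty$ by $Pa=\sum_k(a_k-a_{k+1})\rho_k$ has norm at most $1/2$, and $Ps_k=\rho_k$.
Thus $J=(I+P)^{-1}A$ is as required.

Now take $C$ and $K$ from Example \ref{ex:simplex} and set $g_0=0$.
For $\gamma\in\N$, the sequence $(g_k(x)_\gamma)_{k\ge1}$ has at most one nonzero term, equal to one.
For $\gamma\in Z$ it is nonincreasing in $[0,1]$.
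In both cases $\sum_k|g_k(x)_\gamma-g_{k-1}(x)_\gamma|\le2$.
Therefore
$$
(L_xa)_\gamma=\sum_ka_k\big(g_k(x)_\gamma-g_{k-1}(x)_\gamma\big)
$$
defines a bounded operator $L_x:\ell_\infty\rightarrow\ell_\infty(\Gamma)$ such that $L_xs_k=g_k(x)$.
With $T_x=L_xJ$ and $V_x=\co\{v_k:k\in\N\}$, the map $K$ has the form required in (b).
Since it has no fixed point, (b) fails.
\hfill$\Box$

Weak$^*$ compact convex sets in the dual of an Asplund space have the Radon--Nikod\'ym property, and in many respects they behave like weakly compact sets.
One could hope that no assumption on the values is needed for them.
This is not the case.
\begin{Theorem}\label{th:asplund}
There exist an Asplund space $E$, a nonempty weak$^*$ compact convex set $C\subseteq E^*$ and a weak$^*$ lower semicontinuous map $K:C\rightrightarrows C$ with nonempty weak$^*$ closed convex values which has no fixed point.
\end{Theorem}
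{\bf Proof.}
We use a space of the kind considered by Johnson and Lindenstrauss \cite{JoLi74}.
For each $k\in\N$ take a finite set $Z_k\subseteq Z$ such that the open balls of radius $1/k$ centred at its points cover $Z$.
Let $P=\{(k,t):k\in\N,\ t\in Z_k\}$, call $k$ the level of $(k,t)$, and set
$$
P_b=\{(k,t)\in P:d(t,b)<1/k\},\qquad b\in Z.
$$
Each $P_b$ has points of every level, and $P_b\cap P_{b'}$ is finite for $b\ne b'$.
On the disjoint union $\Psi=P\cup G$, let the points of $P$ be isolated and let the basic neighbourhoods of $b\in G$ consist of $b$ and a cofinite subset of $P_b$.
Then $\Psi$ is a scattered locally compact Hausdorff space, and so is its topological sum with $\N$ and a discrete copy of $G$.
Since the continuous functions on a scattered compact space form an Asplund space \cite{NaPh75}, the space
$$
E=c_0\times C_0(\Psi)\times c_0(G)
$$
is Asplund.
Its dual is $\ell_1\times\ell_1(\Psi)\times\ell_1(G)$.
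Let $C$ be the product of the positive parts of the three unit balls, the first of which is $Z$.

Denote by $\delta_p$ and $f_b$ the unit vectors of $\ell_1(\Psi)$ and $\ell_1(G)$, respectively.
In the weak$^*$ topology we have the following facts.
For $b\in G$ the function $m_b(\mu)=\mu(\{b\}\cup P_b)$ is continuous, and $\delta_p\rightarrow\delta_b$ as the level of $p\in P_b$ tends to infinity.
Every neighbourhood of the origin contains $\delta_b$, respectively $f_b$, for all but finitely many $b\in G$.

For $x=(z,\mu,w)\in C$ and $k\in\N$, let $W_k(x)$ consist of
\begin{itemize}
\item the vectors $f_b$ such that $m_b(\mu)>1/4$ and either $b\ne z$ or $w_b<1/2+1/k$;
\item the origin, provided that $m_b(\mu)<1/2$ for all $b\in G$, or that $m_b(\mu)>1/4$ and $w_b>1/2$ for some $b\in G$.
\end{itemize}
The set $W_\infty(x)=\bigcap_kW_k(x)$ is nonempty, because
\begin{equation}\label{eq:alternative}
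0\notin W_\infty(x)\quad\Longrightarrow\quad f_b\in W_\infty(x)\mbox{ for some $b$ with }m_b(\mu)\ge1/2.
\end{equation}
Define $K(x)$ as the weak$^*$ closed convex hull of the points
\begin{eqnarray}
(e_k,\delta_p,v) &\mbox{with}& z\in G_k,\quad p\in P_z\mbox{ of level }k,\quad v\in W_k(x),\label{eq:gen1}\\
(0,0,v) &\mbox{with}& v\in W_\infty(x),\quad\mbox{only if }z\notin G.\label{eq:gen2}
\end{eqnarray}

We prove that $K$ is lower semicontinuous at $x$.
The condition $f_b\in W_k(x)$ is open in $x$.
When $z\notin G$ we have $b\ne z$, and this condition even implies $f_b\in W_\infty(x')$ for $x'$ near $x$.
If $0\in W_k(x)$, then $W_\infty(x')$ meets any given neighbourhood of the origin for $x'$ near $x$.
Indeed, the second clause which admits the origin is an open condition.
Under the first clause, we can keep $m_b<1/2$ for any finite set of indices $b$ and apply (\ref{eq:alternative}).
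Since $z\in G_k$ and $p\in P_z$ are open conditions too, the points (\ref{eq:gen1}) are approximated by points of $K(x')$.

For a point (\ref{eq:gen2}) and $x'=(z',\mu',w')$ near $x$, we have just found $v'\in W_\infty(x')$ close to $v$.
If $z'\notin G$, then $(0,0,v')\in K(x')$.
If $z'\in G$, letting $k\rightarrow\infty$ in (\ref{eq:gen1}) we get $(0,\delta_{z'},v')\in K(x')$.
Here $\delta_{z'}$ is close to the origin, since $z\notin G$ has a neighbourhood which misses any given finite subset of $G$.

Finally, suppose that $x=(z,\mu,w)\in K(x)$.
As in Example \ref{ex:simplex} we have $z\in G$, so only the points (\ref{eq:gen1}) occur and $m_z(\mu)=1$.
For $b\in G\setminus\{z\}$, let $n$ bound the levels in $P_b\cap P_z$.
The inequality $m_b(\mu')\le z'_1+\dots+z'_n$ holds at the points (\ref{eq:gen1}), hence on $K(x)$, and gives $m_b(\mu)<1/4$.
If $w_z\le1/2$, it follows that $W_k(x)=\{f_z\}$ for all $k$, whence $w_z=1$.
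If $w_z>1/2$, then $W_k(x)=\{0\}$ for large $k$, whence $w_z<1/4$ as in Example \ref{ex:simplex}.
Both cases are contradictory.
\hfill$\Box$

\section{An application}

In this section we consider equilibrium problems in which the feasible set depends on the point.
We begin with generalized games, in the format of Shafer and Sonnenschein \cite{ShSo75}, and then we deduce the results for quasioptimization problems and quasivariational inequalities.
\begin{Definition}
A map $K:C\rightrightarrows C$ with nonempty closed convex values is admissible if $\fix K$ is closed, $K$ is lower semicontinuous at every point of $\fix K$, and every other point of $C$ satisfies (U) or (L).
\end{Definition}
Note that the values at the fixed points need not be $Y$-small.
In the next proof, local submaps are glued by a partition of unity, as is done in \cite{CaGi23} with the local bases of the adjusted normal cone operator.
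\begin{Theorem}\label{th:game}
For $i=1,\dots,n$, let $C_i$ be a nonempty compact convex subset of a Hausdorff locally convex space $X_i$, and set $X=\prod_iX_i$ and $C=\prod_iC_i$.
Let $K_i:C\rightrightarrows C_i$ be such that $K=\prod_iK_i$ is admissible.
Assume that each $F_i:\fix K\rightrightarrows C_i$ has convex values and open graph in $\fix K\times C_i$, and that $x_i\notin F_i(x)$ for all $x\in\fix K$.
Then there exists $x\in\fix K$ such that $F_i(x)\cap K_i(x)=\emptyset$ for all $i$.
\end{Theorem}
{\bf Proof.}
Suppose that for each $x\in\fix K$ there is $i=i(x)$ such that $F_i(x)$ meets $K_i(x)$.
Then there are an open convex set $O_x\subseteq X_i$ and an open neighbourhood $U_x$ of $x$ in $C$ such that
$$
K_i(x')\cap O_x\ne\emptyset,\quad\forall x'\in U_x,\qquad\qquad V_x\subseteq F_i(x'),\quad\forall x'\in U_x\cap\fix K,
$$
where $V_x=C_i\cap\cl O_x$.
Take a continuous function $\psi_x:C\rightarrow[0,2]$ which vanishes outside $U_x$ and has $\psi_x(x)=2$.
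Since $\fix K$ is compact, it is covered by the sets $\{\psi_j>1\}$ with $j$ in a finite subset $J$ of $\fix K$.
Let $J_i=\{j\in J:i(j)=i\}$ and define the continuous functions
$$
\lambda_j=\frac{\psi_j}{\max\{1,\sum_{k\in J_i}\psi_k\}}\quad(j\in J_i),\qquad\qquad\nu_i=1-\sum_{j\in J_i}\lambda_j.
$$
Omitting the terms with a zero coefficient, set
$$
S_i(x)=\nu_i(x)K_i(x)+\sum_{j\in J_i}\lambda_j(x)\big(K_i(x)\cap O_j\big).
$$
The map $S=\prod_iS_i$ is a submap of $K$ with nonempty convex values.
It is lower semicontinuous at each point $x$ where $K$ is.
Indeed, the terms with a positive coefficient at $x$ are lower semicontinuous there, and the other terms tend to zero because $C_i$ is bounded.

We claim that $S$ is separated at each $x\in\fix K$.
There is $i$ with $\nu_i(x)=0$.
The map $S_i$ is a submap of
$$
R_i(x')=\nu_i(x')C_i+\sum_{j\in J_i}\lambda_j(x')V_j,
$$
and the compact convex set $R_i(x)$ lies in $F_i(x)$, so it does not contain $x_i$.
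Hence there is $x^*\in X_i^*$ such that the function
$$
x'\mapsto\min_{y\in R_i(x')}\langle x^*,y-x'_i\rangle=\nu_i(x')\min_{C_i}x^*+\sum_{j\in J_i}\lambda_j(x')\min_{V_j}x^*-\langle x^*,x'_i\rangle
$$
is positive at $x$.
This function is continuous, and the claim follows.

Thus $\crit S\subseteq\crit K\setminus\fix K$ and, by (\ref{eq:usc}), all the points of $\crit S$ satisfy (L).
Lemma \ref{lem:small} gives $x\in\crit S$ with $x\in\cl S(x)\subseteq K(x)$, which contradicts the claim.
\hfill$\Box$

As usual, $(y_i,x_{-i})$ denotes the point $x$ with its $i$-th component replaced by $y_i$.
\begin{Corollary}\label{cor:nash}
Let $C$ and $K$ be as in Theorem \ref{th:game}, and let each $f_i:C\rightarrow\R$ be continuous and quasiconvex in the $i$-th variable.
Then there exists $x\in K(x)$ such that
$$
f_i(x)\le f_i(y_i,x_{-i}),\qquad\forall y_i\in K_i(x),\quad i=1,\dots,n.
$$
\end{Corollary}
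{\bf Proof.}
Apply Theorem \ref{th:game} to $F_i(x)=\{y_i\in C_i:f_i(y_i,x_{-i})<f_i(x)\}$.
\hfill$\Box$

For $n=1$ this is an existence result for the quasioptimization problem.
Given $T:C\rightrightarrows X^*$, a solution of the generalized quasivariational inequality $GQVI(T,K)$ is a point $x\in K(x)$ for which some $x^*\in T(x)$ satisfies
$$
\langle x^*,y-x\rangle\ge0,\qquad\forall y\in K(x).
$$
We denote by $\tau_c$ the topology on $X^*$ of uniform convergence on the compact subsets of $X$.
\begin{Theorem}\label{th:GQVI}
Let $C\subseteq X$ be nonempty, compact and convex, and $K:C\rightrightarrows C$ be admissible.
If $T:C\rightrightarrows(X^*,\tau_c)$ is upper semicontinuous with nonempty compact convex values, then $GQVI(T,K)$ has a solution.
\end{Theorem}
{\bf Proof.}
We use the same reduction as \cite{CaGi23}.
The pairing is jointly continuous on $(X^*,\tau_c)\times(C-C)$.
The maximum of a continuous function over an upper semicontinuous map with nonempty compact values is upper semicontinuous \cite[Lemma 17.30]{AlBo06}.
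Hence
$$
m(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle
$$
is upper semicontinuous on $C\times C$.
Moreover, $m(x,\cdot)$ is convex and $m(x,x)=0$.
Theorem \ref{th:game}, with $n=1$ and $F_1(x)=\{y\in C:m(x,y)<0\}$, gives $x\in K(x)$ such that $m(x,y)\ge0$ for all $y\in K(x)$.
Since $T(x)$ and $K(x)$ are compact and convex, the minimax theorem \cite{Si58} yields
$$
\max_{x^*\in T(x)}\min_{y\in K(x)}\langle x^*,y-x\rangle=\min_{y\in K(x)}m(x,y)\ge0,
$$
and $x$ is a solution.
\hfill$\Box$

\begin{Remark}
We relate Theorem \ref{th:GQVI} to the two results recalled in the introduction.
In Tan's theorem \cite{Ta85} the map $K$ is closed and lower semicontinuous on a compact set, so it is admissible, and $X^*$ carries the strong topology, which is finer than $\tau_c$.

In \cite[Theorem 5]{CaGi23} the space $X$ is a Banach space, $K$ is lower semicontinuous with relatively compact range, $\fix K$ is closed, and $T$ is norm-to-weak$^*$ upper semicontinuous with weak$^*$ compact values.
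If the domain and the values of $K$ are closed, we may replace the domain with the compact set $\cl\co K(C)$ and take $Y=X$.
On this set $T$ has bounded range, and $\tau_c$ agrees with the weak$^*$ topology on bounded sets, so Theorem \ref{th:GQVI} applies.
On the other hand, \cite{CaGi23} also allows a nonclosed domain and nonclosed values in Michael's class $\mathcal D(X)$, which are not treated here.
\end{Remark}

\begin{Remark}
The smallness of the values in (L) cannot be dropped from the results of this section, even if $\fix K$ is known to be nonempty.
Take $C$ and $K$ from Example \ref{ex:simplex} and define on $C\times[0,1]$ the map
$$
\widetilde K(x,t)=\big((1-t)K(x)+tx\big)\times[0,t^2].
$$
It is lower semicontinuous with nonempty compact convex metrizable values, and $\fix\widetilde K=C\times\{1\}$ is nonempty and closed.
However, no fixed point minimizes the linear functional $f(x,t)=t$ on its own feasible set.
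So neither the quasioptimization problem for $f$ nor $GQVI(T,\widetilde K)$ with $T\equiv\{f\}$ has a solution.
In particular, in Tan's theorem the closedness of the constraint map cannot simply be replaced by the closedness of the set of its fixed points.
\end{Remark}

\end{document}
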